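# Environment-by-Environment Lower Bounds for Zero-Sum Neuro-Symbolic Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration for neuro-symbolic concurrent stochastic games (NS-CSGs) splits a continuous environment into cells by repeatedly taking preimages of its percepts. We prove that small agents can make this splitting necessary, up to a polynomial factor, in each individual environment of a broad class. Fix the dimension and the number of environment moves, one of which is idle. For all $n$, $T$ and $\eta>0$, there is one pair of deterministic agents, of size polynomial in $n,T,1/\eta$, with the following property. Take any deterministic environment whose moves and perception are piecewise polynomial programs of length $n$, such as piecewise affine dynamics with a ReLU classifier. Draw the initial state uniformly from a convex body. The maximiser can always win, but its best winning probability with $K$ pieces lies between $M(K)$ and $M(BK)+\eta$. Here a piece is a convex set or part of a cell, $M(K)$ is the probability of the $K$ likeliest cells after $T$ refinements, and $B$ is polynomial in $n,T,1/\eta$. We prove related bounds for value functions and for synthesis from an approximate model. For six rigid rotations and a single linear threshold sensor, the resulting thresholds are $25^T$ pieces and sensor error $5^{-T}$, both sharp up to polynomial factors in $T$.

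## 1. Introduction

A controller that acts on the output of a neural classifier combines finite decision logic with a continuous world. Yan, Santos, Norman, Parker and Kwiatkowska [1] model two such controllers with opposing objectives as a *neuro-symbolic concurrent stochastic game* (NS-CSG). Their value iteration algorithm, B-PWC VI, starts from the partition of the environment into percepts and refines it by taking preimages under the dynamics. Their policy iteration algorithm uses the same operation. After $T$ refinements under all moves, two states remain together only if no sequence of $T$ moves takes them to different percepts. We call the classes of this relation the *cells* of depth $T$.

There can be exponentially many cells, and one may hope that most are superfluous. Cells record everything that could be perceived, whereas a strategy only has to choose a good action for an agent with few local states. A lower bound for one specially designed environment would not end this hope, since users care about their own dynamics and their own network.

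We prove lower bounds that apply to each environment separately. Throughout, the dimension and the number of moves are fixed, the environment is deterministic, and one move is idle. Consider all environments whose moves and perception are piecewise polynomial programs of length $n$, with arbitrary real coefficients and at most $n$ percepts. We show that a *single* pair of agents, of size polynomial in $n,T,1/\eta$, satisfies

$$M(K)\ \le\ W(K)\ \le\ M(BK)+\eta\qquad\text{for all }K\ge1 \tag{1}$$

in all of these environments. The initial state is uniform on any convex body, $M(K)$ is the probability of the $K$ likeliest cells, and $B$ is polynomial in $n,T,1/\eta$. The quantity $W(K)$ is the best winning probability of a strategy whose first decision uses $K$ pieces, each convex or contained in a cell. On a convex piece, the decision may be constant, affine or a softmax of affine scores. An unrestricted strategy wins surely, in $T+O(\log(nT/\eta))$ steps.

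Thus, up to the factor $B$ and the error $\eta$, the best compression for these agents is to keep the likeliest cells and abandon the rest. If the agents may depend on the environment, and its cells are cut out by $s$ hyperplanes, then $B$ is polynomial in $\log s$ and $1/\eta$.

Exponential bounds do not require expanding dynamics or a complicated network. We apply (1) to a ball that is moved by six rigid rotations and perceived through one linear threshold. There, $O(25^T)$ convex pieces suffice to win surely, while a small constant times $25^T/T^{12}$ pieces cannot win with probability above $1\%$.

### 1.1. Executive summary

Section 3 separates an NS-CSG into an environment and a pair of agents. It defines cells, piecewise strategies and a parameter $\kappa$ that measures the algebraic complexity of a family of environments.

Section 4 constructs the agents. The percepts reachable from a state form an exponentially large tree. The maximiser must announce a hash of this tree, and the minimiser can expose a false announcement by steering the environment along one branch. The hash tables are chosen at random, so the construction is not explicit.

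Section 5 treats value functions. For suitable agents, a uniformly accurate approximation that is constant on polyhedra with boundedly many facets needs at least one region per $O(\kappa^2)$ cells (Theorem 1).

Section 6 proves (1) as Theorem 2. The difficulty is to control uncountably many environments and all convex sets with polynomially many random table entries. We first obtain a combinatorial property of the hash along short arithmetic progressions, where a union bound is possible. Averaging over progressions turns it into a statement about volume. The same argument bounds the performance of strategies synthesised from an approximate model (Theorem 3). This limits the use of approximate preimages, which [1] proposes as future work.

Section 7 works out the rotation example (Theorem 4). It also shows that Theorem 2 would be false with only one decision maker.

### 1.2. Related work

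The closest result is due to Dong, Luo and Ma [2]. They construct one-dimensional, two-action MDPs, based on the doubling map, in which a piecewise linear policy needs exponentially many pieces in the horizon to obtain $92\%$ of the optimal reward. Compared with that work, our bound holds for every environment in the class, has a matching upper bound in each, and replaces $92\%$ by an arbitrarily small fraction. It uses a second agent and polynomially many local states and actions.

Chow and Tsitsiklis [3] give worst-case query bounds for MDPs with Lipschitz transition densities. Recent examples have value functions that are densely non-differentiable [4] or have infinitely many affine pieces [5].

Delimpaltadakis and Gleizer [6] do prove bounds for individual systems. These concern abstractions that approximate the trajectories of an autonomous system, which a strategy need not do. Similarly, the Hennessy–Milner theorem [7] distinguishes each pair of inequivalent states by some formula. We need one small game that distinguishes most cells at once.

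Several ingredients of the proof are known. Recursive random hashing is used to simulate colour refinement in [8], and combining table lookups to obtain high independence is in the spirit of [9]. The verification game is the usual alternating evaluation of a circuit [10]. Pairwise independent progressions come from two-point sampling [11], and sign-pattern counting for parametrised programs comes from [12]. To the best of our knowledge, the bounds that we derive from them are new.

## 2. Background

We write $[n]=\{0,\dots,n-1\}$ and take logarithms to base 2.

### 2.1. Neuro-symbolic concurrent stochastic games

An NS-CSG [1] has two agents $\mathsf{Ag}_1,\mathsf{Ag}_2$ and a closed set $S_E\subseteq\mathbb R^d$ of environment states. Each agent has finitely many local states, percepts and actions. Its local state and percept determine its available actions.

The agents choose actions simultaneously. Each then updates its local state, possibly at random, using its local state, its percept and the joint action. The environment applies a map determined by the joint action, and new percepts are computed.

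For a discount factor $\beta\in(0,1)$, $\mathsf{Ag}_1$ maximises the expected discounted reward and $\mathsf{Ag}_2$ minimises it. The value is denoted $V^\star$. Strategies see the full state and are Borel measurable. We allow them to use randomisation and memory.

### 2.2. Geometric tools

**Fact 1 (Sign patterns [12, 13]).** A list of $s$ real polynomials of degree at most $e\ge1$ in $\ell$ variables takes at most $(22es)^\ell$ sign vectors in $\{-,0,+\}^s$.

**Fact 2 (Quantifier elimination [14]).** Let $\psi(y,x)$ be a Boolean combination of sign conditions on $s$ polynomials of degree at most $e$, where $y\in\mathbb R^\ell$ and $x\in\mathbb R^d$. The truth of $\exists x\,\psi(y,x)$ is determined by the signs of $(2se)^{O(d\ell)}$ polynomials in $y$ of degree $(2se)^{O(d)}$.

**Fact 3 (John's theorem [15]).** A compact convex set in $\mathbb R^d$ with non-empty interior has an invertible affine image $R$ with $\mathbb B\subseteq R\subseteq d\mathbb B$, where $\mathbb B$ is the closed unit ball.

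### 2.3. Rotations of the sphere

Let $\nu$ be the uniform probability measure on the sphere $\mathbb S^2$.

**Fact 4 (Lubotzky–Phillips–Sarnak [16]; see [17, Theorem 1.2]).** The rotations by $\arccos(-3/5)$ about the three coordinate axes freely generate a group. Let $\Gamma_T$ be its set of elements of word length $T$. On the mean-zero functions in $L^2(\mathbb S^2,\nu)$, averaging over $\Gamma_T$ has operator norm $(1+2T/3)\,5^{-T/2}$.

## 3. Environments, cells and strategies

We fix the dimension $d$ and the number of moves $m\ge2$. Implied constants and the degrees of polynomial bounds may depend on both.

### 3.1. Environments and agents

**Definition 1 (Environment).** An *environment* $E$ with $c$ percepts consists of a closed set $S_E\subseteq\mathbb R^d$, Borel *moves* $g_1,\dots,g_m:S_E\to S_E$ with $g_1$ the identity, and a Borel perception function $\mathit{obs}:S_E\to[c]$.

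**Definition 2 (Pair of agents).** A *pair of agents* $\mathcal A$ consists of the remaining, finite data of an NS-CSG:

- local states, including an initial one for each agent;
- actions, their availability and the local transition functions;
- a move index for each joint action;
- a reward that depends on the local states, the percept and the joint action.

Its *size* is its number of local states and actions. We write $\mathcal A[E]$ for the NS-CSG in which both agents perceive $E$ through $\mathit{obs}$.

If the moves and perception of $E$ satisfy Assumption 1 of [1], then so does $\mathcal A[E]$. Our proofs do not need that assumption.

**Example 1.** For a unit vector $\theta\in\mathbb R^3$, let $E_\theta$ have state space $\mathbb B\subset\mathbb R^3$. Its seven moves are the identity, the three rotations of Fact 4 and their inverses. The percept is $1$ if $\theta\cdot x\ge0$ and $0$ otherwise. The moves are homeomorphisms and both percept classes are convex, so Assumption 1 of [1] holds. ■

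### 3.2. Cells

**Definition 3 (Percept tree and cell).** The *percept trees* of a state $x$ are

$$\tau_0(x)=\mathit{obs}(x),\qquad \tau_{t+1}(x)=\big(\tau_t(g_1x),\dots,\tau_t(g_mx)\big).$$

We fix a depth $T\ge1$ and write $\tau=\tau_T$. A *cell* is a non-empty level set of $\tau$.

For affine moves and convex percept classes, the cells are convex. They are then exactly the regions obtained by refining the percept partition $T$ times under all moves. In general, B-PWC VI may subdivide cells further to obtain connected regions. Our bounds do not count this further subdivision.

**Proposition 1 (Cells suffice).** Let $\mathcal A$ have rewards in $[0,1]$, and let $V^t$ be the value iterates of $\mathcal A[E]$ from $V^0=0$. For fixed local states, $V^{T+1}$ is constant on each cell. Moreover, $\|V^{T+1}-V^\star\|_\infty\le\beta^{T+1}/(1-\beta)$.

*Proof.* Since $g_1$ is the identity, $\tau_t(x)$ determines $\mathit{obs}(x)$. For $t\ge1$ it also determines each $\tau_{t-1}(g_ix)$. By induction, the matrix game defining $V^{t+1}$ depends on $x$ only through $\tau_t(x)$. The error bound is the usual contraction estimate. □

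### 3.3. Piecewise strategies

A *start set* is a bounded convex Borel set $X\subseteq S_E$ of positive volume. Let $\mu$ be the uniform probability measure on $X$. Let $M(K)$ be the largest $\mu$-measure of a union of at most $K$ cells.

**Definition 4 ($K$-piece strategy).** For a strategy $\sigma$ of $\mathsf{Ag}_1$, let $\sigma(v\mid x)$ be the probability that its first action is $v$ when play starts at $x$. We call $\sigma$ a *$K$-piece strategy* if there are at most $K$ disjoint Borel sets $R\subseteq X$ such that $\sigma(\cdot\mid x)$ is constant on the rest of $X$, and each $R$ satisfies one of the following:

1. $R$ is contained in a cell;
2. $R$ is convex, and $\{x\in R:\sigma(v\mid x)>t\}$ is convex for all $v$ and $t$.

Later actions are unrestricted, which strengthens the lower bounds. Condition 2 covers constant and affine probabilities, and the softmax of affine scores, which is log-concave. Thus a linear decision tree with $K$ leaves gives a $K$-piece strategy. A softmax ReLU network with $\ell$ hidden layers of width $w$ gives a $(w+1)^{d\ell}$-piece strategy, with one piece per activation pattern.

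### 3.4. Assumptions on environments

**Definition 5 (Complexity).** A family $\mathcal E$ of environments with $c$ percepts has *complexity $\kappa$ at depth $T$* if there are integers $D\ge0$ and $s,e\ge1$ such that:

1. $(D+1)\log(2se)\le\kappa$;
2. each $E\in\mathcal E$ has a parameter vector $\theta_E\in\mathbb R^D$;
3. there are $s$ polynomials of degree at most $e$ whose signs at $(\theta_E,x)$ determine $\tau(x)$, by the same rule for all $E\in\mathcal E$ and $x\in S_E$.

A single environment whose cells are determined by $s$ hyperplanes has complexity $\log(2s)$. Much larger families still have polynomial complexity.

A *piecewise polynomial program of length $n$* starts with the coordinates of $x$ in $d$ registers. It fills $n$ further registers by instructions of the form

$$y:=\text{if }P_0\ge0\text{ then }P_1\text{ else }P_2,$$

where $P_0,P_1,P_2$ are real polynomials of degree at most two in the earlier registers. A move is read from the last $d$ registers and a percept from the last register. We take $c\le n$. Such programs express piecewise affine maps on polyhedral pieces. They also express ReLU classifiers with ties broken in a fixed order, in length linear in the number of neurons.

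**Lemma 1 (Programs).** The family of all environments whose moves and perception are programs of length $n$ has complexity $O(n^4T)$ at depth $T$.

*Proof.* Let $\theta$ list the $D=O(n^3)$ coefficients. A sequence of $T$ moves followed by perception executes $I=n(T+1)$ instructions. Fix the sequence and the outcomes of the $I$ tests. Every register and test is then a polynomial in $(\theta,x)$. An instruction raises the degree from $j$ to at most $2j+1$, so all degrees are below $2^{I+1}$.

For every sequence and every list of outcomes, take the $I$ tests and the $c$ differences between the output and a percept. This gives $s\le m^T2^I(I+c)$ polynomials. Their signs determine the true outcomes one after another, and hence $\tau(x)$. Finally, $\log(2se)=O(nT)$. □

**Example 2.** In Example 1, $\tau(x)$ is determined by the signs of $\theta\cdot\gamma x$, where $\gamma$ ranges over at most $7^T$ rotations. The family of all $E_\theta$ therefore has complexity $O(T)$. ■

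## 4. Agents that verify a hash

The construction depends on an integer $k\ge2$, to be chosen later. Put

$$q=4k^2,\qquad p=qcT,$$

and let $L=m^r$ be the least power of $m$ with $L\ge k\log q$.

### 4.1. Hashing percept trees

A *tree of depth $0$* is an element of $[c]$. A *tree of depth $t+1$* is an $m$-tuple of trees of depth $t$. Choose independent, uniformly random tables $F_{j,t}:[p]^m\to[p]$ for $1\le j\le L$ and $1\le t\le T$. Define

$$h_{j,0}(\pi)=\pi,\qquad h_{j,t}(\pi_1,\dots,\pi_m)=F_{j,t}\big(h_{j,t-1}(\pi_1),\dots,h_{j,t-1}(\pi_m)\big).$$

The *hash* of a tree $\pi$ of depth $T$ is

$$f(\pi)=\Big(\sum_{j=1}^L h_{j,T}(\pi)\Big)\bmod q .$$

**Lemma 2 (Near independence).** For any set of at most $2k$ trees of depth $T$, there is an event of probability at least $1-q^{-k}$ conditional on which their hashes are independent and uniform on $[q]$.

*Proof.* Two distinct trees of depth $t$ collide under $h_{j,t}$ with probability at most $t/p$. This is clear for $t=0$. For $t\ge1$, the trees differ in some component, so by induction their arguments to $F_{j,t}$ coincide with probability at most $(t-1)/p$. Distinct arguments collide with probability $1/p$.

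Call $j$ *good* if the given trees supply pairwise distinct arguments to $F_{j,T}$. Each $j$ fails to be good with probability at most $2k^2T/p\le1/2$, independently of the others. So some $j$ is good with probability at least $1-2^{-L}\ge1-q^{-k}$.

This event depends only on the tables with $t<T$. Condition on those tables, choose a good $j$, and condition also on all $F_{j',T}$ with $j'\ne j$. The values $h_{j,T}(\pi)$ are still independent and uniform on $[p]$. Since $q$ divides $p$, the hashes are independent and uniform on $[q]$. □

### 4.2. The verification game

We arrange the computation of $f(\tau(x))$ as a layered graph. Every non-leaf node has $m$ ordered outgoing edges, each carrying a move.

- The *leaves* are the nodes $(j,0)$.
- For $t\ge1$, the node $(j,t)$ has table $F_{j,t}$. Its $i$th edge goes to $(j,t-1)$ and carries $g_i$.
- The *sum nodes* are the internal vertices of a complete $m$-ary tree of depth $r$, whose bottom vertices are the $L$ nodes $(j,T)$. Their table is addition modulo $q$, and their edges carry the identity.
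- All edges of the *entry node* $u_0$ go to the top sum node and carry the identity.

Write $u[i]$ and $g_{u,i}$ for the endpoint and the move of the $i$th edge of $u$, and $F_u$ for its table. At a leaf, put $\mathrm{val}(u,x)=\mathit{obs}(x)$. Elsewhere, put

$$\mathrm{arg}(u,x)=\big(\mathrm{val}(u[i],g_{u,i}x)\big)_{i=1}^m,$$

and, for $u\ne u_0$, put $\mathrm{val}(u,x)=F_u(\mathrm{arg}(u,x))$. By induction, $\mathrm{val}((j,t),x)=h_{j,t}(\tau_t(x))$. Hence every entry of $\mathrm{arg}(u_0,x)$ equals $f(\tau(x))$.

**Definition 6 (Verifying agents).** Both agents keep a copy of the same local state. It is one of $\mathsf{start}$, $\mathsf{win}$, $\mathsf{lose}$, $\mathsf{check}(v)$ with $v\in[p]$, or a *claim* $(u,a)$ with $u$ a non-leaf node and $a\in[p]^m$.

1. In the initial state $\mathsf{start}$, $\mathsf{Ag}_1$ *announces* some $v\in[q]$. The next local state is $(u_0,(v,\dots,v))$.
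2. In $(u,a)$, $\mathsf{Ag}_1$ chooses vectors $b^1,\dots,b^m\in[p]^m$. Simultaneously, $\mathsf{Ag}_2$ chooses an action naming an edge $i$ and its move $g_{u,i}$, which the environment applies. If $u[i]$ is a leaf, the next local state is $\mathsf{check}(a_i)$. Otherwise it is $(u[i],b^i)$ when $F_{u[i]}(b^i)=a_i$, and $\mathsf{lose}$ when not.
3. From $\mathsf{check}(v)$, the next local state is $\mathsf{win}$ if the percept is $v$, and $\mathsf{lose}$ otherwise.
4. The states $\mathsf{win}$ and $\mathsf{lose}$ are absorbing.

Outside rule 2, the environment is idle. The reward is $1$ when $\mathsf{Ag}_1$ is in $\mathsf{win}$ and $0$ otherwise. States in which the two copies differ are unreachable, and any transition left unspecified there leads to $\mathsf{lose}$.

These agents are deterministic. They have $O(LTp^m)$ local states and $O(p^{m^2})$ actions, so their size is polynomial in $k,c,T$. A play from $\mathsf{start}$ makes at most $T$ non-idle moves, and can enter $\mathsf{win}$ only at time

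$$H=T+r+3=T+O(\log k).$$

The expected discounted reward is therefore the winning probability multiplied by

$$J=\beta^H/(1-\beta).$$

For $\beta\ge1-1/H$, the stake $J$ is at least a quarter of the entire range $1/(1-\beta)$.

**Lemma 3 (Verification).** Take any tables and any environment, and suppose that $\mathsf{Ag}_1$ announces $v$ at $x$. If $v=f(\tau(x))$, then $\mathsf{Ag}_1$ can force $\mathsf{win}$. Otherwise $\mathsf{Ag}_2$ can force $\mathsf{lose}$. In particular, the value after the announcement is $J/\beta$ in the first case and $0$ in the second.

*Proof.* Call a claim $(u,a)$ *true* at $x$ if $a=\mathrm{arg}(u,x)$. The first claim is true exactly when $v=f(\tau(x))$.

From a true claim, let $\mathsf{Ag}_1$ choose $b^i=\mathrm{arg}(u[i],g_{u,i}x)$ for every non-leaf $u[i]$. Whichever edge is selected, play reaches another true claim or a check that succeeds.

From a false claim, let $\mathsf{Ag}_2$ choose the least $i$ with $a_i\ne\mathrm{val}(u[i],g_{u,i}x)$. If $u[i]$ is a leaf, the check fails. Otherwise play either reaches $\mathsf{lose}$, or $F_{u[i]}(b^i)=a_i$ and the new claim is false.

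The graph is acyclic, so both strategies achieve their aim. Both are pure, stationary and Borel. □

## 5. Lower bound for value iteration

We first bound the number of regions in a value function. This bound counts all cells, however small.

**Theorem 1 (Value functions).** Fix an integer $F$, and let $\mathcal E$ have complexity $\kappa$ at depth $T$. There are verifying agents $\mathcal A$ with $k=O(\kappa^2)$, the constant depending also on $F$, such that the following holds for all $E\in\mathcal E$ and $\beta\in(0,1)$.

Let $X\subseteq S_E$ meet $N$ cells, and let $|\hat V-V^\star|<J/2$ at all states of $\mathcal A[E]$ whose environment state is in $X$. Suppose that these states are covered by $K$ regions on each of which $\hat V$ is constant. Suppose also that each region consists of fixed local states and a polyhedron in $X$ defined by at most $F$ strict or weak linear inequalities. Then $K\ge N/k$.

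*Proof.* We count the sets of trees $\tau(R)$ that arise as $E$ ranges over $\mathcal E$ and $R\subseteq S_E$ ranges over such polyhedra. Fix which inequalities are strict, at the cost of a constant factor. The pair $(E,R)$ is then described by $\ell=D+F(d+1)=O(\kappa)$ real parameters.

By Fact 1, the polynomials of Definition 5 take $2^{O(\kappa)}$ sign vectors. For each of them, consider the statement that some $x\in R$ has that sign vector. By Fact 2, its truth is determined by the signs of $2^{O(\kappa)}$ polynomials of degree $2^{O(\kappa)}$ in the $\ell$ parameters. Together these statements determine $\tau(R)$. By Fact 1 again, there are $2^{O(\kappa^2)}$ possible sets $\tau(R)$.

By Lemma 2, $f$ is constant on a given set of at least $k$ trees with probability at most $q^{1-k}+q^{-k}\le2^{-k}$. Let $k$ be a large enough multiple of $\kappa^2$. By the union bound, we can choose the tables so that every such $R$ on which $f\circ\tau$ is constant meets fewer than $k$ cells.

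By Lemma 3, $\hat V>J/2$ holds after announcing $v$ at $x$ exactly when $v=f(\tau(x))$. Take the regions with local states $(u_0,(v,\dots,v))$, for $v\in[q]$, on which $\hat V>J/2$. Their polyhedra cover $X$, and $f\circ\tau$ is constant on each. Hence $N\le kK$. □

Taking $F=2d+1$ covers boxes and simplices of every dimension. For a single environment whose cells are determined by $s$ hyperplanes, the loss $k$ is $O(\log^2(2s))$.

## 6. Lower bound for strategy synthesis

We now allow arbitrary convex pieces, and strategies that lose from most initial states. Fix $\eta\in(0,1/2]$ and a family $\mathcal E$ of complexity $\kappa$ at depth $T$. Put

$$k=\lceil C\kappa/\eta\rceil,$$

where $C\ge9$ is a constant, depending only on $d$, that is chosen in the proof of Lemma 4.

### 6.1. The hash along progressions

Let $E,E'\in\mathcal E$ have percept trees $\tau,\tau'$ and a common start set $X$. We allow $E'=E$. The *target sets* are

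$$U_v=\{x\in X: f(\tau(x))=v\}\qquad(v\in[q])$$

and

$$U_*=\{x\in X:\tau(x)\ne\tau'(x),\ f(\tau(x))=f(\tau'(x))\}.$$

A *progression* is a list of $q$ points

$$x_i=x_0+A\,\mathrm{frac}(\xi+i\zeta),\qquad i=1,\dots,q.$$

Here $x_0\in\mathbb R^d$, $A\in\mathbb R^{d\times d}$ and $\xi,\zeta\in[0,1)^d$, and the fractional part is taken in each coordinate.

**Lemma 4 (Progressions).** The tables can be chosen so that the following holds for all $E,E',X$, all target sets $U$ and all progressions in $X$. The points of the progression that belong to $U$ lie in fewer than $2k$ cells of $E$.

*Proof.* Call $(\tau(x_i),\tau'(x_i))_{i=1}^q$ the *pattern* of a progression. We first count the patterns. Regard $(\theta_E,\theta_{E'},x_0,A,\xi,\zeta)$ as $2D+d^2+3d$ real variables, and consider the following polynomials:

- $\xi_l+i\zeta_l-j$, for $1\le l\le d$ and $1\le i,j\le q$;
- the polynomials of Definition 5, evaluated with parameter $\theta_E$ or $\theta_{E'}$ at the point $x_0+A(\xi+i\zeta-z)$, for $1\le i\le q$ and $z\in\{0,\dots,q\}^d$.

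The signs of the first group determine the integer part of each $\xi+i\zeta$. The signs of the second group then determine the pattern. There are $dq^2+2sq(q+1)^d$ polynomials, of degree at most $2e$. Since $q=4k^2$, Fact 1 gives at most $k^{C_1\kappa}$ patterns, with $C_1$ depending only on $d$.

Fix a pattern. If the conclusion fails for $U_v$, then $k$ distinct trees among the $\tau(x_i)$ have hash $v$. By Lemma 2, this has probability at most

$$\binom qk\cdot2q^{-k}\le\frac2{k!}.$$

If the conclusion fails for $U_*$, there are $2k$ indices $i$ with distinct trees $\tau(x_i)$, each having the same hash as a different tree $\tau'(x_i)$. Join $\tau(x_i)$ to $\tau'(x_i)$ for each of these indices. The resulting graph has at least $2k$ vertices and none is isolated, so it contains a forest with $k$ edges.

A given forest with $k$ edges involves at most $2k$ trees. With independent uniform hashes, the two ends of every edge agree with probability $q^{-k}$. There are at most $\binom qk$ forests to consider, so Lemma 2 again bounds the failure probability by $2/k!$.

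Using $k!\ge k^{k/2}$, the total failure probability is at most

$$k^{C_1\kappa}\,\frac{2q+2}{k!}\le k^{C_1\kappa+4-k/2}.$$

This is less than $1$ for $C=2C_1+9$. □

For the rest of this section, fix such tables and let $\mathcal A$ be the corresponding verifying agents.

### 6.2. The hash on convex sets

For $\lambda>0$, call a cell of $E$ *light* if its $\mu$-measure is at most $\lambda$. Let $U^\lambda$ be the part of a target set $U$ that lies in light cells. Put $B_0=q(4d^3k)^d$.

**Lemma 5 (Convex sets).** For every target set $U$, every $\lambda>0$ and every convex Borel set $R\subseteq X$,

$$\mu(R\cap U^\lambda)\le\frac2k\,\mu(R)+B_0\lambda .$$

*Proof.* First let $Q=x_0+A[0,1)^d\subseteq X$ be a parallelepiped with $\mu(Q)\ge q\lambda$. For a cell $\phi$, put

$$\alpha_\phi=\mu(Q\cap U^\lambda\cap\phi)/\mu(Q),\qquad \alpha=\sum_\phi\alpha_\phi .$$

Then $\alpha_\phi\le1/q$. We show that $\alpha\le1/k$.

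Choose $\xi,\zeta$ independently and uniformly in $[0,1)^d$. For $i\ne j$, the map $(\xi,\zeta)\mapsto(\xi+i\zeta,\xi+j\zeta)$ is a continuous surjective endomorphism of the $2d$-dimensional torus, so it preserves the uniform measure. The points $x_1,\dots,x_q$ of the progression are therefore uniform on $Q$ and pairwise independent.

Let $Y$ count the points in $U^\lambda$, and let $Z$ count the unordered pairs of such points that share a cell. A cell containing $y\ge1$ of these points contributes $y-\binom y2\le1$ to $Y-Z$. So Lemma 4 gives $Y-Z<2k$. Taking expectations,

$$2k\ \ge\ q\alpha-\binom q2\sum_\phi\alpha_\phi^2\ \ge\ \frac{q\alpha}2 .$$

Hence $\alpha\le4k/q=1/k$.

Now consider $R$. The claim is trivial if $\mu(R)<B_0\lambda$, so assume otherwise. Affine maps preserve parallelepipeds and ratios of volumes. By Fact 3, we may choose coordinates in which the closure satisfies $\mathbb B\subseteq\bar R\subseteq d\mathbb B$.

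Put $t=1/(dk)$ and take a grid of half-open cubes of side $t/(2d)$. Each cube that meets $(1-t)\bar R$ is contained in

$$(1-t)\bar R+t\,\mathrm{int}\,\mathbb B\ \subseteq\ \mathrm{int}\,\bar R\ \subseteq\ R .$$

These cubes cover at least a fraction $(1-t)^d\ge1-1/k$ of $R$. Since $R$ has volume at most $(2d)^d$, each covers at least a fraction $(4d^3k)^{-d}$, and so has $\mu$-measure at least $q\lambda$.

By the first part, $U^\lambda$ occupies at most a fraction $1/k$ of each cube. The uncovered part of $R$ adds at most $\mu(R)/k$. □

### 6.3. Strategies with few pieces

The *winning probability* of a strategy of $\mathsf{Ag}_1$ is the infimum, over strategies of $\mathsf{Ag}_2$, of the probability of reaching $\mathsf{win}$ from a $\mu$-random initial state. Let $W(K)$ be its supremum over $K$-piece strategies. Put

$$B=2kqB_0=O\big((\kappa/\eta)^{d+5}\big).$$

**Theorem 2 (Strategies).** Let $\mathcal E$ have complexity $\kappa$ at depth $T$. The agents $\mathcal A$ are deterministic, have size polynomial in $T,c,\kappa/\eta$, and have $H=T+O(\log(\kappa/\eta))$. For every $E\in\mathcal E$, $\mathsf{Ag}_1$ can win $\mathcal A[E]$ from every initial state. For every start set and every $K\ge1$,

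$$M(K)\le W(K)\le M(BK)+\eta .$$

*Proof.* The size and horizon were computed in Section 4, and sure winning follows from Lemma 3.

For the left inequality, announce $f(\tau(x))$ on the $K$ likeliest cells and $0$ elsewhere, and continue as in Lemma 3. On these $K$ cells, the continuation needs only the initial cell and the actions played so far.

For the right inequality, let $\sigma$ be a $K$-piece strategy. By Lemma 3, its winning probability is at most

$$\sum_{v\in[q]}\int_{U_v}\sigma(v\mid x)\,d\mu(x).$$

Put $\lambda=1/(BK)$. Fewer than $BK$ cells are not light, so these contribute at most $M(BK)$. We bound the contribution of the light cells piece by piece.

A piece contained in a cell contributes at most $\lambda$. For a piece $R$ satisfying condition 2 of Definition 4, the sets $R_{v,t}=\{x\in R:\sigma(v\mid x)>t\}$ are convex. By Lemma 5, the piece contributes

$$\sum_v\int_0^1\mu(R_{v,t}\cap U_v^\lambda)\,dt\ \le\ \frac2k\sum_v\int_R\sigma(v\mid x)\,d\mu+qB_0\lambda\ =\ \frac2k\mu(R)+qB_0\lambda .$$

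Outside the pieces, $\sigma$ is a constant distribution $\sigma_0$. By Lemma 5 with $R=X$, this part contributes at most

$$\sum_v\sigma_0(v)\,\mu(U_v^\lambda)\le\frac2k+B_0\lambda .$$

The pieces are disjoint, so the total is at most

$$M(BK)+\frac4k+(K+1)qB_0\lambda\ \le\ M(BK)+\frac5k\ \le\ M(BK)+\eta.\qquad\square$$

Combining Theorem 2 with Lemma 1 gives (1). Let $N_\rho$ be the least number of cells with total measure at least $\rho$. For $\rho>\eta$, the least number of pieces needed to win with probability $\rho$ then lies between $N_{\rho-\eta}/B$ and $N_\rho$.

### 6.4. Synthesis from an approximate model

Suppose that synthesis is carried out in an approximation $E'$ of the true environment $E$, for example one with simplified percept boundaries. For our agents, the announcement obtained is correct where the *entire* percept tree is modelled correctly. If the cells are small, it is rarely correct elsewhere.

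**Theorem 3 (Approximate models).** Let $E,E'\in\mathcal E$ have a common start set, and let $M$ refer to $E$. Suppose that $\mathsf{Ag}_1$ makes, at each initial state, the announcement that is optimal in $\mathcal A[E']$, and then plays optimally in $\mathcal A[E]$. Its winning probability $w$ satisfies

$$\mu(\tau=\tau')\ \le\ w\ \le\ \mu(\tau=\tau')+M(B)+\eta .$$

*Proof.* By Lemma 3, the announcement at $x$ is $f(\tau'(x))$, and $w=\mu(\tau=\tau')+\mu(U_*)$. Take $\lambda=1/B$. The cells that are not light have total measure at most $M(B)$. Lemma 5 gives $\mu(U_*^\lambda)\le2/k+B_0/B\le\eta$. □

## 7. Two environments

### 7.1. Rigid rotations with one sensor

We return to Example 1, with start set $X=\mathbb B$. Put $\omega=(T+1)^2\,5^{-T}$.

**Lemma 6 (Cells of the rotation environment).** For every unit vector $\theta$:

1. $E_\theta$ has $O(25^T)$ cells, all of them convex;
2. $M(K)\le105\,(K\omega^2)^{1/3}$ for all $K\ge1$;
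3. if $\theta'$ makes an angle $\delta>0$ with $\theta$, then the trees of $E_\theta$ and $E_{\theta'}$ satisfy $1-5^T\delta\le\mu(\tau=\tau')\le\pi\omega/\delta$.

*Proof.* There are at most $\frac32\,5^T$ products of at most $T$ rotations. Each contributes one plane through the origin. An arrangement of $s$ such planes has $O(s^2)$ faces, and each cell is an intersection of half-spaces with $\mathbb B$. This proves part 1. Percepts depend only on the direction of $x$, so we may compute measures on the sphere.

For part 3, the two sensors disagree on a set $Z\subseteq\mathbb S^2$ with $\nu(Z)=\delta/\pi$. A union bound over the rotations gives the left inequality. If $\tau(x)=\tau'(x)$, then the average of $\mathbf 1_Z(\gamma x)$ over $\gamma\in\Gamma_T$ is zero. By Fact 4, this average has mean $\nu(Z)$ and variance at most $\omega\nu(Z)$. Chebyshev's inequality gives the right inequality.

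For part 2, note that every non-trivial irreducible representation of $SO(3)$ occurs among the mean-zero functions on $\mathbb S^2$. By the Peter–Weyl theorem, the norm bound of Fact 4 therefore also holds for the left action on mean-zero functions on $SO(3)$. Apply it to $O\mapsto\mathbf 1_Z(O^{-1}\theta)$, where $Z\subseteq\mathbb S^2$ is any Borel set of positive measure. For a uniformly random rotation $O$, Chebyshev's inequality gives

$$\Pr\big[\,O^{-1}\gamma\theta\notin Z\text{ for all }\gamma\in\Gamma_T\,\big]\le\omega/\nu(Z). \tag{2}$$

Write points of $\mathbb R^3$ as $z=(z',z_3)$ with $z'\in\mathbb R^2$, and let $0<\rho\le1/3$. For each of the four vectors $w\in\{(\pm1,0),(0,\pm1)\}$, put

$$Z_w=\{z\in\mathbb S^2:\ 0<z_3<\rho,\ \ \angle(z',-w)\le\pi/12\}.$$

Then $\nu(Z_w)=\rho/24$. By (2), with probability at least $1-96\omega/\rho$, each of the four sets contains a vector $O^{-1}\gamma\theta$.

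Suppose that this happens. Consider the cell of the uniformly random unit vector $x=O(0,0,1)$, in coordinates rotated by $O^{-1}$. Since $\Gamma_T$ is closed under inverses, the cell lies in the half-space $\{y:z\cdot y\ge0\}$ for each of the four vectors $z$ just found.

Let $y$ be a unit vector in the cell with $y'\ne0$. Choose $w$ within angle $\pi/4$ of $y'$, and take the corresponding $z\in Z_w$. The angle between $z'$ and $-y'$ is at most $\pi/3$, so

$$0\le z\cdot y\le\rho-\tfrac12|z'||y'| .$$

As $|z'|\ge2/3$, we obtain $|y'|\le3\rho$. The cell therefore has measure at most $1-\sqrt{1-9\rho^2}\le9\rho^2$.

It follows that the cells of measure greater than $9\rho^2$ have total measure at most $96\omega/\rho$. Hence

$$M(K)\le96\,\omega/\rho+9K\rho^2 .$$

Taking $\rho=(\omega/K)^{1/3}$ proves part 2. If this value exceeds $1/3$, the claimed bound exceeds $1$ and is trivial. □

**Theorem 4 (Sharp thresholds for rotations).** Fix $\eta\in(0,1)$. There is a constant $C_\eta$ such that, for every sufficiently large $T$, some verifying agents of size polynomial in $T$, with $H=T+O(\log T)$, have the following properties in every $E_\theta$. The initial state is uniform on the ball.

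1. A strategy with $O(25^T)$ convex pieces wins from every initial state.
2. Every $K$-piece strategy with $K\le25^T/(C_\eta T^{12})$ wins with probability at most $\eta$.
3. Suppose that the announcement is synthesised for a sensor at angle $\delta$ from $\theta$, and that later play is optimal. The winning probability is at least $1-\eta$ if $\delta\le\eta\,5^{-T}$, and at most $\eta$ if $\delta\ge C_\eta T^2\,5^{-T}$.

*Proof.* Apply Section 6 to the family of Example 2, with $\eta/3$ in place of $\eta$. Since $d=3$ and $\kappa=O(T)$, we have $B=O(T^8)$. Part 1 follows from Lemma 3 and Lemma 6(1).

By Lemma 6(2), $M(BK)=O\big((KT^{12}\,25^{-T})^{1/3}\big)$. This is at most $\eta/3$ in the range of part 2 if $C_\eta$ is large enough, so Theorem 2 proves part 2.

For large $T$, that range includes $K=1$, so $M(B)\le\eta/3$. Part 3 now follows from Theorem 3 and Lemma 6(3), after enlarging $C_\eta$ if necessary. □

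In particular, suppose that a softmax ReLU policy with $\ell$ hidden layers of width $w$ wins this game with probability above $\eta$. Then $\ell\log(w+1)=\Omega(T)$.

### 7.2. An environment that needs two agents

The minimiser lets a single play test the whole percept tree. Chance cannot take over this role in every environment.

**Proposition 2 (One decision maker).** There is a one-dimensional piecewise affine environment, with a start set, such that $M(K)=K2^{-T}$ at every depth $T$ and for all $K\le2^T$, and the following holds. For all agents with non-negative rewards in which $\mathsf{Ag}_2$ has no choices, some one-piece strategy obtains at least half of the optimal expected reward.

*Proof.* Let $S_E=[0,3]$ and $X=[0,1)$, with percept classes $[0,1)$, $[1,2)$ and $[2,3]$. Besides the identity, take two moves that fix $[1,3]$ pointwise and act on $[0,1)$ by

$$g_2(x)=2x\bmod1,\qquad g_3(x)=1+2x .$$

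Applying $g_3$ after $j$ applications of $g_2$ reveals the $(j+1)$th binary digit of $x$ and freezes the environment. So the cells in $X$ are the dyadic intervals of length $2^{-T}$, while each play reveals at most one digit.

Choose $y\in X$ whose initial value $V^\star(y)$ is at least the average $\int V^\star d\mu$. Let $\sigma$ act as an optimal strategy would have acted had play started at $y$, computing the simulated environment state from the past actions. If the real percept ever differs from the simulated one, $\sigma$ continues arbitrarily. Its first action does not depend on the initial state $x$.

Couple the plays from $x$ and from $y$ by using the same random choices. The play from $y$ is independent of $x$, and it determines which digit, if any, is revealed. Conditional on that play, $x$ has the same digit as $y$ with probability $1/2$. In that case, or if no digit is revealed, the two plays earn the same rewards. Rewards are non-negative, so $\sigma$ earns at least $V^\star(y)/2$. □

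By Lemma 1, this environment has complexity $O(T)$, so $M(B)\to0$ as $T\to\infty$ for fixed $\eta$. For $\eta<1/2$ and large $T$, the conclusion of Theorem 2 therefore fails for every model with one decision maker, whatever its size and its local transition probabilities.

## 8. Conclusions

For deterministic piecewise polynomial environments with an idle move, in fixed dimension and with a fixed number of moves, the cells of the preimage refinement determine how many pieces agents of polynomial size can require. This holds up to a polynomial factor and a small error in probability. When the cells are convex, a synthesis method that returns convex pieces and handles all such agents can therefore gain little beyond discarding unlikely cells. Larger savings have to exploit the particular agents and rewards, or use a different representation.

Several questions remain. Our agents are not explicit, their size grows with the horizon, and the loss factor $B$ is exponential in the dimension. The bounds do not exclude small policy networks of depth about $T/\log T$ or more. It would also be useful to know how much noise in the environment is needed to make the refinement compressible.
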